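# SHORT PROOFS OF LALLEY'S SIGNAL EXTRACTION THEOREMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An orbit of a diffeomorphism is observed with additive noise. Lalley showed that an orbit lying in a compact hyperbolic set, or attracted to one, can be recovered on average if the errors are independent, centered, and bounded by a constant $\delta<\Delta/5$, where $\Delta$ is a separation threshold. We prove this, for the same filter and the same constants, by one variance computation and one counting identity. We also reprove his two results on orbits drawn from a Gibbs state on a mixing Axiom A basic set. For such bounded noise, recovery is almost surely uniform away from the ends of the record. For nondegenerate Gaussian noise it is impossible, unless the basic set is a single point. The proofs need no exponential concentration inequality, weak Bernoulli theorem, or coupling.

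## 1. INTRODUCTION

Sensitive dependence on initial conditions makes a chaotic system hard to predict, but it can make the system easy to filter. Two orbit segments that stay moderately close for a long time must be extremely close at their midpoints. One may therefore hope to recover the signal $x_n$ from the data

$$y_n=x_n+e_n,\qquad x_n=F^n(x_0),\tag{1}$$

by averaging the midpoints of all stretches of the record that resemble the stretch around time $n$. Lalley [4] proved that this succeeds for hyperbolic systems with sufficiently small bounded noise. He also proved that no method can remove Gaussian noise from an orbit drawn from a Gibbs state on a nontrivial mixing basic set. Our aim is to give simpler proofs of his three theorems.

The obstacle in the positive results is that the noise being averaged also decides which terms enter the average. In [4] the selected indices are split into residue classes, the classes are sorted by size, and conditional tail bounds are applied to the large ones. The simplest earlier proof that we know is that of Lalley and Nobel [5]. They remove the windows that overlap the reference window, condition on the noise in that window, apply McDiarmid's inequality, and treat times with many matches separately from times with few.

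None of these steps is needed. Distant terms of the noise sum are *orthogonal* as they stand, so the sum has size $m^{1/2+o(1)}$ in a record of length $m$. The reciprocals of the numbers of matches, *summed over the whole record*, come to only $m^{o(1)}$. The total contribution of the noise to all the estimates is therefore at most $m^{1/2+o(1)}$. This is the proof of Theorem 1, given in full in section 5.

For the two theorems on Gibbs states, [4] uses a mixing theorem of Ledrappier, large deviation estimates, a homoclinic coupling, and Kakutani's theorem. The corresponding results of [5] do not replace these arguments: the uniform result there concerns a different filter, and the negative result for random orbits assumes the coupling of [4]. We derive both theorems from an immediate consequence of the definition of a Gibbs state, namely that the probabilities of words are multiplicative up to a constant.

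Several ingredients are inherited. The separation of bias from noise, the covering of orbit segments, the repeated trials in Lemma 4, and the use of homoclinic pairs come from [4]. So does the observation behind Lemma 2, which we use in the form given in [5, Lemma 2]. Lemma 1 is a standard compactness argument; compare [5, Lemma 1]. Reciprocal cell counts are familiar from histogram regression [2], and Lemma 3 imitates Cantelli's proof of the strong law. Proposition 1 rests on the classical fact that finite changes of symbols are nonsingular for Gibbs states [6], and (8) is the easy half of the Cameron–Martin theorem. All of these are proved below. We do not pursue the extensions in [5] to discontinuous maps and other noise distributions.

## 2. Background: Hyperbolic Sets and Gibbs States

**2.1. Orbit Separation.** Let $F$ be a $C^2$ diffeomorphism of an open subset of $\mathbb R^d$, and let $\Lambda$ be a compact set with $F(\Lambda)=\Lambda$. Call $\Delta>0$ a *separation threshold* if any two distinct points $z,z'\in\Lambda$ satisfy

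$$|F^j(z)-F^j(z')|\ge\Delta\quad\text{for some }j\in\mathbb Z.\tag{2}$$

Every hyperbolic set has such a threshold [3, section 6.4], and every threshold in the sense of [4] satisfies (2). If $\Lambda$ is an attractor, the points $x$ of its basin satisfy $\operatorname{dist}(F^n(x),\Lambda)\to0$. Theorem 1 uses nothing else about the dynamics.

**2.2. Basic Sets.** Theorems 2 and 3 concern Axiom A basic sets [1], which, as in [4], are always taken to be topologically mixing. Such a set is coded by a mixing shift of finite type, and a *Gibbs state* is the image of a Gibbs measure on the shift. Precise statements are in the Appendix.

## 3. Signal Extraction

### 3.1. Bounded Noise

**Hypothesis 1.** *Given $x_0$, the errors $e_n$ are independent, have mean zero, and satisfy $|e_n|\le\delta$, where $\delta>0$ is a constant.*

The filter is Smoothing Algorithm D of [4], with input $y_0,\dots,y_m$. Choose positive integers $k=\kappa_m$ such that

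$$k\to\infty,\qquad k=o(\log m)\qquad(m\to\infty).\tag{3}$$

Call $n$ *interior* if $k<n<m-k$. For interior $n$ put

$$A_n=\{\nu\in[k,m-k]:\ |y_{\nu+j}-y_{n+j}|<3\delta\ \text{ for all }|j|\le k\},\tag{4}$$

and for the other $2k+2$ indices put $A_n=\{n\}$. The output is

$$\hat x_n=\frac1{|A_n|}\sum_{\nu\in A_n}y_\nu.\tag{5}$$

**Theorem 1.** *Let $\Lambda$ be a compact hyperbolic invariant set with separation threshold $\Delta$. Let $x_0$ lie in $\Lambda$ or, if $\Lambda$ is an attractor, in its basin. If Hypothesis 1 holds with $5\delta<\Delta$, then $m^{-1}\sum_{n=0}^mE|\hat x_n-x_n|\to0$. In particular, for every $\varepsilon>0$,*

$$P\Big\{m^{-1}\sum_{n=0}^m\mathbf 1\{|\hat x_n-x_n|\ge\varepsilon\}\ge\varepsilon\Big\}\longrightarrow0.\tag{6}$$

**Theorem 2.** *Let the law of $x_0$ be a Gibbs state on a mixing Axiom A basic set with separation threshold $\Delta$. If Hypothesis 1 holds with $5\delta<\Delta$, then almost surely*

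$$\max_{k<n<m-k}|\hat x_n-x_n|\longrightarrow0.\tag{7}$$

It is remarked in [4] that (7) also holds when $x_0$ has an absolutely continuous law on the basin of a mixing Axiom A attractor, once an initial segment of the orbit is discarded. Section 7.4 proves this, with a segment whose length depends on $x_0$.

### 3.2. Gaussian Noise

**Hypothesis 2.** *The errors $e_n$, $n\in\mathbb Z$, are independent of one another and of $x_0$, and are centered Gaussian vectors with a common nonsingular covariance matrix $\Gamma$.*

**Theorem 3.** *Let the law of $x_0$ be a Gibbs state on a mixing Axiom A basic set $\Lambda$ with more than one point. Under Hypothesis 2, no measurable function $\xi$ satisfies $\xi(\{y_n\}_{n\in\mathbb Z})=x_0$ almost surely.*

The exclusion of a one-point set is tacit in [4], and is clearly necessary. The theorem says that $E|x_0-E(x_0\mid\{y_n\})|^2>0$. By stationarity, this number bounds from below the mean square error of every estimator of every $x_n$.

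## 4. Proof of Theorem 3

For $z\in\Lambda$, let $P_z$ be the law of $\{F^n(z)+e_n\}_{n\in\mathbb Z}$. Suppose that $\xi$ exists. By Fubini's theorem, the set $G=\{z:P_z(\xi=z)=1\}$ has full measure. Proposition 1 of the Appendix then gives distinct points $z,z'\in G$ with

$$H=\sum_{n\in\mathbb Z}|h_n|^2<\infty,\qquad h_n=\Gamma^{-1/2}\big(F^n(z')-F^n(z)\big).$$

On the coordinates $|n|\le t$, the likelihood ratio of $P_{z'}$ to $P_z$ is $\exp\sum_{|n|\le t}(\langle h_n,Z_n\rangle-|h_n|^2/2)$, where the $Z_n$ are independent standard Gaussian vectors under $P_z$. Its second moment is $\exp\sum_{|n|\le t}|h_n|^2\le e^H$. By the Cauchy–Schwarz inequality,

$$P_{z'}(D)^2\le e^HP_z(D)\tag{8}$$

for every event $D$ that depends on finitely many coordinates. The monotone class theorem extends (8) to all Borel sets. For $D=\{\xi=z'\}$ it reads $1\le0$, a contradiction. □

## 5. Proof of Theorem 1

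By (4) and (5) we always have $|\hat x_n-x_n|\le4\delta$. By conditioning and bounded convergence, we may therefore take $x_0$ to be nonrandom. Define

$$b_k=\sup\Big\{|x_\nu-x_n|:\ n,\nu\ge k,\ \max_{|j|\le k}|x_{\nu+j}-x_{n+j}|\le5\delta\Big\}.$$

**Lemma 1.** *As $k\to\infty$, $b_k\to0$.*

*Proof.* Otherwise, along a sequence $k\to\infty$, there are pairs $(x_n,x_\nu)$ as in the definition of $b_k$ that converge to a pair of distinct points $(z,z')$. Both points lie in $\Lambda$, because $n,\nu\ge k$. By continuity, $|F^j(z)-F^j(z')|\le5\delta<\Delta$ for all $j\in\mathbb Z$. This contradicts (2). □

From now on let $m$ be so large that $b_k<\delta$. Fix an interior $n$, and write $w_\nu=\mathbf 1\{\nu\in A_n\}$. Whatever values the errors take in the ball of radius $\delta$, the triangle inequality shows that $w_\nu=1$ forces $|x_\nu-x_n|\le b_k$. Hence

$$|\hat x_n-x_n|\le b_k+\frac{|S_n|}{|A_n|},\qquad S_n=\sum_{\nu=k}^{m-k}w_\nu e_\nu.\tag{9}$$

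In a list of indices $\nu_1,\dots,\nu_p\in[k,m-k]$, call an entry *isolated* if it differs by more than $k$ from $n$ and from every other entry.

**Lemma 2.** *If the entry $\nu$ is isolated, then none of $w_{\nu_1},\dots,w_{\nu_p}$, regarded as a function of the errors, depends on $e_\nu$.*

*Proof.* Of all the comparisons (4) that define these indicators, only one involves $e_\nu$, namely the comparison $|y_\nu-y_n|<3\delta$ in $w_\nu$. If $|x_\nu-x_n|<\delta$, this comparison always succeeds. If $|x_\nu-x_n|\ge\delta>b_k$, then $w_\nu$ is identically zero. □

*Proof of Theorem 1.* Expand $|S_n|^2=\sum_{\nu,\nu'}w_\nu w_{\nu'}\langle e_\nu,e_{\nu'}\rangle$. If $|\nu-\nu'|>2k$, then one of the two indices is isolated. By Lemma 2 the term is linear in the error at that index, so it has mean zero. At most $(4k+1)m$ terms remain, and thus

$$E|S_n|^2\le(4k+1)m\delta^2.\tag{10}$$

The forward orbit is bounded, so it can be partitioned into finitely many cells, say $N$, of diameter less than $\delta$. Classify each interior index $n$ by the list of cells containing $x_{n-k},\dots,x_{n+k}$. The class $B_n$ of $n$ is nonrandom, and $B_n\subset A_n$ by the triangle inequality. Each class contributes exactly $1$ to the following sum:

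$$\sum_{n\text{ interior}}\frac1{|B_n|}=\text{number of classes}\le N^{2k+1}.\tag{11}$$

At a noninterior index the error of estimation is at most $\delta$. Combining (9), (10) and (11) gives

$$\frac1m\sum_{n=0}^mE|\hat x_n-x_n|\ \le\ \frac{(2k+2)\delta}m+b_k+\delta N^{2k+1}\sqrt{\frac{4k+1}m}.\tag{12}$$

By (3), $N^{2k+1}=m^{o(1)}$, so the right side tends to zero. Markov's inequality now gives (6). □

## 6. Proof of Theorem 2

We return to (9), and bound the numerator and the denominator uniformly in $n$. For the numerator it is enough to replace the second moment by the sixth.

**Lemma 3.** *Under the hypotheses of Theorem 1, almost surely, for all large $m$, every interior $n$ satisfies $|S_n|\le m^{0.9}$.*

*Proof.* Fix $x_0$, and expand $|S_n|^6$ as the sum of the terms

$$w_{\nu_1}\cdots w_{\nu_6}\langle e_{\nu_1},e_{\nu_2}\rangle\langle e_{\nu_3},e_{\nu_4}\rangle\langle e_{\nu_5},e_{\nu_6}\rangle.$$

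By Lemma 2, a term with an isolated entry has mean zero. For any other term, join two of the seven entries $n,\nu_1,\dots,\nu_6$ whenever they differ by at most $k$. A component that does not contain $n$ has at least two entries, so there are at most three such components. Hence there are three points of $[k,m-k]$ such that each $\nu_i$ is within $6k$ of one of them or of $n$. This leaves at most $m^3(48k+4)^6$ terms, each bounded by $\delta^6$. By Markov's inequality,

$$P\{\max_n|S_n|>m^{0.9}\}\le m\cdot m^3(48k+4)^6\delta^6\cdot m^{-5.4}=m^{-1.4+o(1)}.$$

The Borel–Cantelli lemma completes the proof. □

Inserting Lemma 3 and (11) into (9) shows that the average error in Theorem 1 also tends to zero almost surely, as was first proved in [5].

For the denominator we use the notation of sections 7.1 and 7.2. We may suppose that $x_0=\pi(\omega)$, where $\omega$ is distributed according to the Gibbs measure $\bar\mu$.

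**Lemma 4.** *Let $\ell=\ell_m=o(\log m)$ be positive integers. Let $D_m$ be the event that some admissible word of length $\ell$ occurs fewer than $m^{0.95}$ times in $\omega_0\dots\omega_m$. Then $\sum_m\bar\mu(D_m)<\infty$.*

*Proof.* Cut the positions $1,\dots,m$ into consecutive slots of length $L+\ell$, and group the slots into consecutive batches of $h=\lceil m^{0.01}\rceil$. There are $m^{0.99-o(1)}$ complete batches. So for large $m$, the event $D_m$ requires some complete batch to miss some admissible word $u$ of length $\ell$.

Given the letters from position $0$ up to the start of a slot, there is an admissible way to fill the slot that ends in $u$. By (16), it has conditional probability at least $q=\beta^{L+\ell}=m^{-o(1)}$. A given batch therefore misses $u$ with probability at most $(1-q)^h\le\exp(-m^{0.01-o(1)})$. There are at most $m$ batches and $m^{o(1)}$ words, so the union bound is summable. □

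*Proof of Theorem 2.* By (13), there is an $r$ such that sequences that agree on $[-r,r]$ have images less than $\delta$ apart. Take $\ell=2(k+r)+1$, and let $n$ be interior. Suppose that the word $\omega_{n-k-r}\dots\omega_{n+k+r}$ occurs in $\omega_0\dots\omega_m$ with center $\nu$. Then $|x_{\nu+j}-x_{n+j}|<\delta$ for all $|j|\le k$, so $\nu\in A_n$.

By Lemma 4 and the Borel–Cantelli lemma, almost surely, for all large $m$, every interior $n$ has $|A_n|\ge m^{0.95}$. By (9) and Lemma 3, the maximum in (7) is then eventually at most $b_k+m^{-0.05}$. □

## 7. Appendix: Words and Gibbs States

**7.1. Symbolic Dynamics.** We use the standard coding of a mixing basic set $\Lambda$ by a Markov partition [1, chapters 3 and 4]. There is a finite alphabet, with a list of allowed pairs of consecutive letters. Words and sequences that use only allowed pairs are *admissible*. Let $\Sigma$ be the space of two-sided admissible sequences, and let $\sigma$ be the shift. The coding has two properties.

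(a) There is an integer $L$ such that any two admissible words $a,b$ can be joined into an admissible word $acb$, with $c$ of length $L$.

(b) There is a surjection $\pi:\Sigma\to\Lambda$ with $\pi\circ\sigma=F\circ\pi$, and there are constants $C<\infty$ and $0<\theta<1$ such that

$$|\pi(\omega)-\pi(\omega')|\le C\theta^t\quad\text{if }\omega,\omega'\text{ agree on }[-t,t].\tag{13}$$

**7.2. Gibbs States.** For a shift-invariant probability measure $\bar\mu$ on $\Sigma$, write $\bar\mu(a)$ for the probability of seeing the word $a$ at a given position. The measure is a *Gibbs measure* if there are a Hölder function $\varphi$ and constants $\lambda\in\mathbb R$ and $C_1,C_2>0$ such that

$$C_1\le\frac{\bar\mu(\omega_0\dots\omega_{n-1})}{\exp\{-\lambda n+\sum_{j=0}^{n-1}\varphi(\sigma^j\omega)\}}\le C_2\qquad(\omega\in\Sigma,\ n\ge1).\tag{14}$$

Its image under $\pi$ is a Gibbs state.

Let $ab$ be admissible, and take a sequence $\omega$ that reads $ab$ from position $0$. Apply (14) to $ab$ and to $a$ using $\omega$, and to $b$ using the appropriate shift of $\omega$. The exponentials cancel, leaving a constant $K$ such that

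$$K^{-1}\bar\mu(a)\bar\mu(b)\le\bar\mu(ab)\le K\bar\mu(a)\bar\mu(b).\tag{15}$$

Every admissible word has positive probability. Let $\beta$ be $K^{-1}$ times the least probability of a letter. Adding one letter at a time, we obtain

$$\bar\mu(ab)\ge\beta^t\bar\mu(a)\quad\text{if $ab$ is admissible and $b$ has length }t.\tag{16}$$

**7.3. Homoclinic Pairs.**

**Proposition 1.** *Let $\Lambda$ be a mixing basic set with more than one point, and let $G\subset\Lambda$ have full measure for a Gibbs state. Then $G$ contains distinct points $z,z'$ with $\sum_{n\in\mathbb Z}|F^n(z)-F^n(z')|^2<\infty$.*

*Proof.* Take two sequences with different images under $\pi$. By (13), their central words of a sufficiently large common length define cylinders with disjoint images. Using (a), extend both words by $L+1$ letters on each side so that they begin and end with one fixed letter. Call the resulting words $u,v$, and their centered cylinders $[u],[v]$.

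Replacing the central $u$ by $v$ is a bijection $T:[u]\to[v]$. Whenever $avb$ is admissible, (15) gives

$$\bar\mu(aub)\le K^2\bar\mu(a)\bar\mu(u)\bar\mu(b)\le K'\bar\mu(avb),\qquad K'=K^4\bar\mu(u)/\bar\mu(v).$$

Thus $\bar\mu(T^{-1}D)\le K'\bar\mu(D)$ for all cylinders $D\subset[v]$. By additivity and the monotone class theorem, the same holds for all Borel sets $D\subset[v]$.

It follows that for almost every $\omega\in[u]$, both $z=\pi(\omega)$ and $z'=\pi(T\omega)$ lie in $G$. Such an $\omega$ exists because $\bar\mu(u)>0$. The points are distinct by the choice of $u$ and $v$. Since $\omega$ and $T\omega$ differ in finitely many places, (13) gives $|F^n(z)-F^n(z')|=O(\theta^{|n|})$. □

**7.4. Initial Points in the Basin.** This section proves the remark following Theorem 2, and is not used elsewhere. Let $\Lambda$ be a mixing Axiom A attractor, and let $\varepsilon<\delta/3$ be sufficiently small. We need three further facts from [1, chapters 3 and 4].

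(i) Every orbit in the basin is forward asymptotic to an orbit in $\Lambda$.

(ii) The coding can be chosen so that sequences with the same letter at position $0$ have images within $\varepsilon$ of each other.

(iii) There are a Gibbs measure $\bar\mu$, the lift of the SRB measure, and a constant $C'$ such that for all $\omega$ and $m$,

$$\operatorname{vol}\{x:\ |F^j(x)-F^j(\pi\omega)|\le2\varepsilon\text{ for }0\le j\le m\}\le C'\bar\mu(\omega_0\dots\omega_m).$$

Fact (iii) is the Bowen–Ruelle volume lemma combined with (14), the pressure being zero for an attractor.

Let $U$ be the set of points $x$ in the basin that have a *companion*, meaning a sequence $\omega$ with $|F^j(x)-F^j(\pi\omega)|\le\varepsilon$ for all $j\ge0$. Take $\ell=2k+1$ in Lemma 4. The event $D_m$ is a disjoint union of cylinders on $[0,m]$. By (ii) and (iii), the points with a companion in $D_m$ lie in a set of volume at most $C'\bar\mu(D_m)$. By the Borel–Cantelli lemma, almost every $x_0\in U$ has a companion $\omega$ that lies in only finitely many $D_m$.

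For such a point, $\omega_i=\omega_{i'}$ with $i,i'\ge0$ implies $|x_i-x_{i'}|\le3\varepsilon<\delta$. The proof of Theorem 2 therefore applies with $r=0$. Finally, every orbit in the basin enters $U$ by (i), and $F^{-1}$ preserves sets of volume zero. So if $x_0$ has an absolutely continuous law, (7) holds almost surely for the record that starts at the first entrance to $U$. □
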